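# How greedy social reinforcement learning can lead to permanent polarisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meylahn and Meylahn proved that the social reinforcement learning model of Banisch and Olbrich reaches consensus almost surely on every finite connected network, provided that agents explore at a fixed positive rate. We show that their theorem cannot be extended to greedy agents, who never explore. We assume that no Q-value starts at its minimum, so that no agent is stubborn. Consensus is then absorbing and reachable from every state, and until it is reached every agent keeps changing opinion.

Nevertheless, for every learning rate in $(0,1)$, a population that starts in two camps avoids consensus forever with positive probability if every agent has a sufficient majority of their neighbours in their own camp. On regular networks a margin of two neighbours suffices. On networks with degrees between $\delta$ and $\Delta$, a margin of $14+4\log_2(\Delta/\delta)$ suffices. Random geometric graphs on $N$ agents with mean degree $\lambda\log N$, for fixed $\lambda>1$, admit such a division with high probability. Finally, we construct connected networks of bounded degree on which, from independent uniform initial Q-values, greedy agents ever reach consensus with probability only $e^{-\Theta(N)}$. No network gives a larger order in the exponent.

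**AMS Subject Classification (MSC2020).** Primary: 91D15, 60K35; Secondary: 91A26.

## 1. Introduction

Explaining lasting disagreement among people who only pull one another closer is an old difficulty in mathematical sociology [1]. On a finite connected network, averaging and imitation typically end in agreement. Models of polarisation therefore tend to add repulsion, bounded confidence or stubborn agents (see [2] for a review).

Banisch and Olbrich [3] proposed a model with none of these ingredients, in which agents learn by Q-learning which of two opinions their neighbours approve of. Their simulations show long-lived polarisation, which they related to cohesive groups in the sense of Morris [4]. Meylahn and Meylahn [5] named it the asymmetric reinforcement learning for opinion dynamics (ARLOD) model, and proved that this polarisation is temporary. With an exploration rate $\epsilon\in(0,1)$, consensus is absorbing, can be reached from every state, and occurs with probability one. They asked whether any model without repulsion allows stable polarisation.

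Our goal is to determine whether their theorem needs exploration. At $\epsilon=0$ there is a trivial obstruction: an agent who gives one opinion the lowest possible Q-value never adopts it. Once this is excluded, consensus is again absorbing and always reachable, and one might expect the theorem to survive.

We show that it does not. Suppose the population starts in two camps and each agent has at least $h$ more neighbours in their own camp than in the other. We require $h\ge2$ on a regular network, and $h\ge14+4\log_2(\Delta/\delta)$ on a network with degrees between $\delta$ and $\Delta$. With positive probability, greedy agents then never reach consensus, and the fraction of time spent in the initial division tends to one (Theorem 1). On this event every agent still changes opinion infinitely often. On suitable networks of bounded degree, permanent disagreement arises from the random initial values of [3, 5] with probability exponentially close to one (Theorem 2).

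The greedy rule is the payoff assessment rule of Sarin and Vahid [6]. For a single learner it is well known that the value of an abandoned action is left too low, which Denrell and March [7] call the hot stove effect. This effect drives our results. Opinion models in which resistance to change grows by design were studied in [8, 9]. Greedy Q-learners in two-player pricing games can be absorbed at non-equilibrium actions [10], whereas the polarised states here are never absorbing. Our proof borrows from low-temperature metastability the principle that a system leaves a state over its lowest barrier [11], and the slowing of the dynamics resembles simulated annealing [12]. The difficulty is that the process generates its own barriers, which differ between agents and grow without bound. We find inequalities in which these unknown barriers cancel.

## 2. Results

### 2.1. Greedy learning

#### 2.1.1. The ARLOD model without exploration

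Let $G=(V,E)$ be a connected graph on $N\ge2$ agents, with degrees $d_i$, minimum degree $\delta$ and maximum degree $\Delta$. Agent $i$ has Q-values $Q^i_1,Q^i_{-1}\in[-1,1]$. Their opinion $Y_t(i)$ at time $t$ is $1$ if $Q^i_1\ge Q^i_{-1}$, and $-1$ otherwise.

In each round a uniformly random agent $i$ samples a uniformly random neighbour $j$. Agent $i$ expresses $o=Y_t(i)$ with probability $1-\epsilon$, and $o=-Y_t(i)$ otherwise. The only update is
$$Q^i_o\leftarrow(1-\alpha)Q^i_o+\alpha\,o\,Y_t(j),$$
where $\alpha\in(0,1)$ is the learning rate. The agent is *rewarded* if $o=Y_t(j)$ and *punished* otherwise. Let $\tau$ be the first time at which all opinions agree.

Unless stated otherwise, **$\epsilon=0$ and all initial Q-values lie in $(-1,1]$.**

#### 2.1.2. Levels

Define the *depth* of opinion $o$ for agent $i$ as
$$\frac{\log\big((1+Q^i_o)/2\big)}{\log(1-\alpha)}\in[0,\infty).$$
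Let $u_i$ be the depth of the opinion that $i$ holds. The depth $k_i\ge u_i$ of the other opinion is the *level* of $i$. The update rule gives three facts.

* **(D1)** A punishment adds one to the depth of the opinion held. A reward does not increase this depth, and leaves it at most $u^*:=\log\alpha/\log(1-\alpha)$.
* **(D2)** The level never decreases. It increases only at a change of opinion, and then by at most one. At most $\lfloor k_i\rfloor+1$ consecutive punishments force a change.
* **(D3)** From a change of opinion until the agent's next reward, each punishment changes their opinion again. Two such punishments raise the level by exactly one.

For (D3), note that after a change the depth of $1$ minus the depth of $-1$ lies in $(-1,1]$, and punishments exchange the intervals $(-1,0]$ and $(0,1]$.

**Lemma 1** (No agent is stubborn). *Consensus is absorbing, and is reached with positive probability from every state. Almost surely on $\{\tau=\infty\}$, every agent changes opinion infinitely often.*

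The proof is in Appendix A. Thus the conclusions of the two lemmas behind the consensus theorem of [5] remain true. However, the chance of reaching consensus need no longer be bounded below uniformly in the state.

### 2.2. Permanent polarisation

We first describe the mechanism informally. Join two cliques of four agents by a perfect matching, give the cliques opposite opinions, and suppose that all levels are close to $k$. An agent then changes opinion at a rate of order $4^{-k}$. Having changed, they return at a rate of order $(3/4)^k$, while the others in their clique follow at a rate of order $(1/2)^k$. So a defection spreads with probability of order $(2/3)^k$. Defections raise the levels, and these probabilities are summable. On general networks defections do spread, and we must control how far.

#### 2.2.1. Reduction to a deterministic system

For use in Theorem 2, we follow a set $U\subseteq V$ that induces a connected subgraph, and count only rounds in which an agent of $U$ is selected. Opinions outside $U$ may be set before each round by any rule depending on the past. For Theorem 1 one may take $U=V$ throughout.

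For $\eta\in\{-1,1\}^U$ and $i\in U$, let $A_i(\eta)$ and $D_i(\eta)$ be the sets of neighbours in $U$ that agree and disagree with $i$. Define the *costs*
$$\phi_i^-(\eta)=\log\frac{d_i}{d_i-|A_i(\eta)|},\qquad \phi_i^+(\eta)=\log\frac{d_i}{|D_i(\eta)|},$$
which may be infinite. When selected, $i$ is punished with probability between $e^{-\phi_i^+}$ and $e^{-\phi_i^-}$. If $U=V$, the two costs coincide and we write $\phi_i$. For $\ell\in(0,\infty)^U$, the *barrier* is
$$g(\eta,\ell)=\min_{j\in U}\ell_j\phi_j^+(\eta).$$

Write $\eta^i$ for $\eta$ with the opinion of $i$ reversed. A *$\theta$-move* by $i$ is a transition $(\eta,\ell)\to(\eta^i,\ell')$ with
$$\ell'_j=\ell_j\ \ (j\ne i),\qquad \ell_i'\ge\ell_i,\qquad \ell'_i\,\phi_i^-(\eta)\le(1+\theta)\,g(\eta,\ell).$$

**Definition 1** (Trap). A configuration $\sigma\in\{-1,1\}^U$ is a *trap* if there are $\theta>0$ and $\Lambda\ge1$ such that every pair $(\eta,\ell)$ reachable by $\theta$-moves from $(\sigma,(1,\dots,1))$ satisfies:

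* **(T1)** every $A_i(\eta)$ is nonempty, and some $D_i(\eta)$ is nonempty;
* **(T2)** $\max_i\ell_i\le\Lambda\min_i\ell_i$;
* **(T3)** $\phi_i^+(\eta)\le\phi_i^-(\eta)+\phi_j^-(\eta)/(8\Lambda)$ for all $i,j\in U$.

Condition (T3) is automatic when $U=V$. A trap is *deep* if $U=V$ and, for some $\gamma\in(0,1)$, every such sequence of moves also satisfies:

* **(T4)** if $\eta\ne\sigma$, then $g(\eta,\ell)\le(1-\gamma)g(\sigma,\tilde\ell)$, where $(\sigma,\tilde\ell)$ is the last pair in the sequence with configuration $\sigma$.

Given $\sigma$, call a state *$n$-prepared* if its opinions on $U$ are $\sigma$, and $u_i\le u^*$ and $n\le k_i\le n+1$ for all $i\in U$.

**Lemma 2** (Traps hold the process). *Let $\sigma$ be a trap. There are $C,c,\beta>0$, independent of $n$ and of the rule outside $U$, such that from any $n$-prepared state the following holds with probability at least $1-Ce^{-cn}$. The agents of $U$ are never unanimous and, if the trap is deep,*
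$$\#\{s\le t:Y_s\ne\sigma\}=O(t^{1-\beta})\qquad\text{as }t\to\infty.\tag{1}$$

The implicit constant in (1) may be random. Appendix B proves the lemma by showing that lasting changes of opinion are $\theta$-moves. The chance of an exception is exponentially small in the current levels, and each level accounts for a bounded number of changes on average.

**Lemma 3** (Prepared states are reachable). *Suppose that $\sigma$ is not constant on $U$ and that $|A_i(\sigma)|\ge2$ for all $i\in U$. From any state with opinions $\sigma$ on $U$, and for all large $n$, some finite sequence of interactions within $U$ leads to an $n$-prepared state without making $U$ unanimous.*

We construct this sequence in Appendix C.

#### 2.2.2. A sufficient condition on the network

The *camps* of a non-constant $\sigma\in\{-1,1\}^V$ are the two sets on which it is constant. Its *margin* is
$$h(\sigma)=\min_{i\in V}\big(|A_i(\sigma)|-|D_i(\sigma)|\big).$$
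A positive margin means that $\sigma$ is a strict Nash equilibrium of the coordination game on $G$. Put $L=\lfloor\log_2(\Delta/\delta)\rfloor$. We consider two conditions:

* **(a)** $G$ is regular and $h(\sigma)\ge2$;
* **(b)** $h(\sigma)\ge14+4L$.

**Lemma 4** (A margin gives a trap). *A non-constant configuration satisfying (a) or (b) is a deep trap.*

The proof, in Appendix D, shows that the agents who have left their camp always form a path that grows and shrinks at one end. This path cannot contain many neighbours of any agent who has stayed in that camp.

**Theorem 1** (Polarisation can be permanent). *Let $\epsilon=0$ and $\alpha\in(0,1)$. Let $\sigma$ be a non-constant configuration on a finite connected graph, satisfying (a) or (b). There are $\beta,C,c>0$, depending on $G$, $\sigma$ and $\alpha$, with the following properties.*

*(i) From every initial state with Q-values in $(-1,1]$ and opinions $\sigma$, there is positive probability that $\tau=\infty$ and (1) holds.*

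*(ii) If initially $Q^i_{\sigma(i)}=1$ and $Q^i_{-\sigma(i)}=-1+\zeta$ for all $i$, where $0<\zeta<2$, then $\mathbb P(\tau<\infty)\le C\zeta^c$.*

*Proof.* By Lemma 4, $\sigma$ is a deep trap. For (i), take $n$ so large that Lemma 3 applies and the bound in Lemma 2 is positive. The sequence in Lemma 3 has positive probability, and we apply Lemma 2 at its end. The state in (ii) is already $n$-prepared, with $n=\log(\zeta/2)/\log(1-\alpha)$. ∎

On a regular network of even degree all margins are even, so the theorem covers *every* polarised strict Nash equilibrium. Examples are the eight agents above, and a square lattice torus divided into two stripes of width at least two. The random initialisation of [3, 5] gives every configuration positive probability, so (i) also yields $\mathbb P(\tau=\infty)>0$ for that initialisation.

**Proposition 1** (Margin one does not suffice for part (ii)). *Let $G$ consist of two triangles joined by a perfect matching, with the triangles as camps. Then $G$ is regular and $h(\sigma)=1$, but the initial states of Theorem 1(ii) satisfy $\liminf_{\zeta\to0}\mathbb P(\tau<\infty)>0$.*

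Here following a defector has the same cost as the defector's return. The proof is in Appendix E.

Theorem 1 also applies to the type of network simulated in [3, 5].

**Proposition 2** (Random geometric graphs have a margin). *Fix $\lambda>1$. Place $N$ independent uniform points in $[0,1]^2$ and join those within distance $r_g$, where $\pi Nr_g^2=\lambda\log N$. With probability tending to one, the graph is connected and has a non-constant configuration satisfying (b).*

One camp is a disc with a slightly crowded rim, described in §4.2. The proof is completed in Appendix F.

### 2.3. Consensus can be exponentially unlikely

The probability in Theorem 1(i) may be very small. We next show that permanent disagreement can be the typical outcome of a random start.

**Theorem 2** (Consensus is exponentially unlikely on a ring of cliques). *Let $\epsilon=0$ and $\alpha\in(0,1)$, and let the initial Q-values be independent and uniform on $[-\frac12,\frac12]$. There is $c=c(\alpha)>0$ such that, for every $N=600m$ with $m\ge2$, the connected $400$-regular graph of §4.1 satisfies*
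$$2^{1-N}\le\mathbb P(\tau<\infty)\le e^{-cN}.$$
*The lower bound holds on every graph.*

*Proof.* The lower bound is the probability that $\tau=0$.

The graph consists of $m$ identical blocks. Each agent has one neighbour outside their block, and each block has a trap $\sigma$ to which Lemma 3 applies (§4.1). Let $x$ denote the Q-values of a block. Let $P_w$ be the transition kernel for one of its rounds when the outside neighbours have opinions $w$. Let $f_0$ be the indicator that the block is unanimous, and set
$$f_{t+1}=\max\{f_0,\ \max_wP_wf_t\}.$$
These Borel functions increase to a limit $f\le1$, which satisfies $P_wf\le f$ for every $w$.

The number $f_t(x)$ is the probability of unanimity within $t$ rounds under the rule that always chooses a maximising $w$. Lemmas 2 and 3 hold uniformly over such rules, so $f(x)<1$ whenever $x$ has opinions $\sigma$. Hence $\mathbb Ef<1$ under the initial distribution.

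Each round updates only one block, so the product of $f$ over all blocks is a nonnegative supermartingale. It equals one at consensus. The blocks start independently, and therefore $\mathbb P(\tau<\infty)\le(\mathbb Ef)^m$. ∎

## 3. Discussion

The hypothesis $\epsilon>0$ in the consensus theorem of [5] cannot be removed, even for generic initial values. Nor can the expected time to consensus be bounded uniformly in $\epsilon$. Indeed, nobody explores in the first $t$ rounds with probability $(1-\epsilon)^t$, and summing over $t$ gives
$$\mathbb E_\epsilon\tau\ge\mathbb P_0(\tau=\infty)/\epsilon,$$
where the subscript is the exploration rate.

In [5], a class of states is called stable if it is never left once entered. By Lemma 1, no class of polarised states has this property here, so we do not answer the question of [5] in that literal sense. Our results exhibit a possibility besides absorption and metastability. Polarisation can last forever in a finite, time-homogeneous model without repulsion, while consensus remains reachable and everyone keeps changing their mind.

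We have not characterised the networks on which greedy agents reach consensus almost surely. Proposition 1 shows that margin two is optimal for Theorem 1(ii), but does not settle part (i) at margin one. We also do not know whether the dependence on $\Delta/\delta$ in (b) is needed, or how likely permanent polarisation is on a random geometric graph with random initial values.

## 4. Methods

### 4.1. The ring of cliques

A *block* consists of two cliques of 300 agents, joined by a fixed $100$-regular bipartite graph. Arrange $m\ge2$ blocks in a ring, and join the second clique of each block to the first clique of the next by a perfect matching. Every degree is $299+100+1=400$.

Let $U$ be a block, and let $\sigma$ give its cliques opposite opinions. We check that $\sigma$ is a trap with $\theta=0.1$ and $\Lambda=2$.

In $\sigma^i$, agent $i$ has $|D_i|=299$, so both of their costs lie in $[0.28,0.30]$. Every other agent in $\sigma^i$, and every agent in $\sigma$, has between 99 and 101 disagreeing neighbours in $U$, and so has costs in $[1.36,1.40]$. In all these cases $\phi^+-\phi^-\le1/99<0.28/16$. Thus (T1) and (T3) hold for $\sigma$ and each $\sigma^i$.

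A move by $i$ from $\sigma$ gives $\ell_i'\le1.2\min_j\ell_j$. A subsequent move by $j\ne i$ would require $1.36\,\ell_j\le1.1\cdot0.30\cdot1.2\,\ell_j$, which is false. So the next move returns to $\sigma$, and multiplies $\ell'_i$ by at most $1.2$. Since $\min_j\ell_j$ never decreases, induction gives $\max_j\ell_j\le1.44\min_j\ell_j$ throughout, and (T2) follows.

### 4.2. A cohesive disc

Scale distances so that $r_g=1$. Let $F(s,r)$ be the area of the intersection of $\{|x|\le s\}$ with a unit disc centred at distance $r$ from the origin. For $s\ge2$ it is nonincreasing in $r$, and strictly decreasing where $|r-s|<1$. Take $R$ large and $w=R^{-2}$. Then
$$z_1:=\frac{\pi-F(R+w,R)}{F(R,R)}\ <\ z_2:=\frac{\pi-F(R+w,R+w)}{F(R,R+w)}.$$
All four values of $F$ are $\pi/2+O(1/R)$, so $z:=(z_1+z_2)/2=1+O(1/R)$.

Define a density $\nu$ equal to $z$ on $R-2\le|x|\le R$, to zero on $R<|x|<R+w$, and to one elsewhere. For a point $x$, compare the $\nu$-mass of its unit disc on its own side of the circle $|x|=R$ with the mass on the other side. By monotonicity of $F$, the excess is at least
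$$\begin{aligned}(z-z_1)F(R,R)&>0&&\text{if }R-1\le|x|\le R,\\ (z_2-z)F(R,R+w)&>0&&\text{if }R+w\le|x|\le R+1.\end{aligned}\tag{2}$$
Moreover,
$$\int(\nu\log\nu-\nu+1)\,dx=O\big(R(z-1)^2+Rw\big)=O(1/R).\tag{3}$$

## Appendix A. Proof of Lemma 1

At consensus every interaction is a reward, so no opinion changes. Otherwise some agent with opinion $-1$ has a neighbour with opinion $1$, who can convert them in finitely many rounds by (D2). Repeating this leads to consensus.

Fix an integer $K$. Whenever $k_i\le K$ and $i$ has a disagreeing neighbour, $i$ changes opinion within $K+1$ rounds with conditional probability at least $(N\Delta)^{-K-1}$. An agent who changes only finitely often has bounded level. By the conditional Borel–Cantelli lemma, almost surely such an agent eventually agrees with all their neighbours forever. Those neighbours then also change only finitely often. By connectivity, $\tau<\infty$. ∎

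## Appendix B. Proof of Lemma 2

We may assume that $n$ is large. The constants $C,c>0$ may change from line to line, but do not depend on $n$ or on the rule outside $U$. Put $M=|U|$ and $p=(M\Delta)^{-M-1}$. Any prescribed sequence of at most $M+1$ interactions has probability at least $p$.

Fix $\vartheta\in(0,\frac12)$ with $(1+\vartheta)^3\le1+\theta$. For a deep trap we also require
$$(1+\vartheta)^2(1-\gamma)\le(1-\vartheta)(1-\gamma/2).\tag{4}$$

**Phases.** Call a time *calm* if no agent of $U$ was punished in their latest update. Time zero counts as calm. At calm times all $u_i\le u^*$.

A *phase* starts at a calm time and runs to the first change of opinion in $U$, made in round $T$ by the *leader*. It ends at the next calm time, where the next phase starts. It is a *switch* if the leader ends it with their opinion reversed. Set $\ell_i=n$ initially, and reset $\ell_i$ to the current level of $i$ at the end of each switch led by $i$.

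For a given phase, let $\eta$ and $k$ be the opinions and levels at its start. Put $\kappa=\min_jk_j$ and $g=g(\eta,k)$. We stop the process at the first of the following *failures*.

* **(F1)** In round $T$, the leader $i$ has $k_i\phi_i^-(\eta)>(1+\vartheta)g$, or some $j\ne i$ has $u_j>\kappa/2$.
* **(F2)** The phase is still running $\kappa/4$ rounds after $T$.
* **(F3)** The current level of some agent $i$ exceeds $(1+\vartheta)\ell_i$.
* **(F4)** (Deep traps only.) The number $W$ of rounds in the phase up to $T$ satisfies $|\log W-g|>\vartheta g$.

In the absence of failure, only the leader changes opinion during a phase, because all other $u_j$ stay below $\kappa$. Also $\ell_j\le k_j\le(1+\vartheta)\ell_j$ for all $j$. Hence every $\ell_i'\in[\ell_i,(1+\vartheta)\ell_i]$ satisfies
$$\ell_i'\phi_i^-(\eta)\le(1+\vartheta)^3g(\eta,\ell).$$
So a $\theta$-move by the leader is available, and a switch performs one.

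Moves are invariant under scaling of $\ell$. By induction over phases, until failure the pair $(\eta,\ell)$ satisfies (T1)–(T3), and $\eta^i$ satisfies (T1). Consequently
$$\max_jk_j\le2\Lambda\kappa,\qquad \phi_j^-(\eta)\ge1/\Delta,\qquad \kappa/\Delta\le g<\infty.\tag{5}$$
If there is never a failure, $U$ is never unanimous. It remains to bound the probability of failure and to prove (1).

**Step 1: the first change.** Cut the phase up to round $T$ into *cycles* at its calm times. Probabilities in this step are conditional on the past at the start of a cycle, and costs are evaluated at $\eta$. By (T1), any $M$ consecutive rounds have probability at least $p$ of rewarding every agent. So a cycle has expected length at most $M/p$.

Let $j$ attain the minimum defining $g$. Suppose that $j$ is selected in the first round of the cycle, and that $\lfloor k_j\rfloor+1$ successive samples of $j$, starting with this one, lie in $D_j(\eta)$. Then a change occurs before the next calm time. Hence
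$$\mathbb P(\text{the cycle contains }T)\ge ce^{-g}.\tag{6}$$
In particular $T$ is finite, and the expected number of cycles is at most $Ce^g$.

A *run* of $i$ is a sequence of successive samples by $i$, all outside $A_i(\eta)$. If $i$ leads, then by (D1) their last $m_i=\lceil k_i-u^*\rceil$ samples up to $T$ form a run within the last cycle. Whether a round belongs to the cycle is determined by earlier rounds. Whether a run starts in that round depends only on the choices made from then on. A union bound over the starting round gives
$$\mathbb P(\text{the cycle contains }T\text{ and }i\text{ leads})\le\frac Mp\,e^{-m_i\phi_i^-}\le Ce^{-k_i\phi_i^-}.\tag{7}$$

Suppose in addition that $u_j>\kappa/2$ in round $T$, for some $j\ne i$. Then the last $m'=\lceil\kappa/2-u^*\rceil$ samples of $j$ also form a run within the cycle. Take a union bound over the start of the earlier of the two runs. The later run must start before the agent of the earlier run has been selected $\max(m_i,m')$ more times. In that window the other agent is selected $\max(m_i,m')\le C\kappa$ times on average. Given the sequence of selected agents, the samples are independent. So this event has probability at most
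$$C\kappa\,e^{-k_i\phi_i^--\kappa\phi_j^-/2}\le C\kappa\,e^{-g-\kappa\phi_j^-/4}.\tag{8}$$
Here (T3) and (5) give $k_i\phi_i^-\ge k_i\phi_i^+-\kappa\phi_j^-/4\ge g-\kappa\phi_j^-/4$. If $\phi_i^-$ or $\phi_j^-$ is infinite, the probability is zero.

By (5), (7) and (8), each cycle causes (F1) with probability at most $Ce^{-g-c\kappa}$. Multiplying by the expected number of cycles, the phase causes (F1) with probability at most $Ce^{-c\kappa}$.

We also have $\mathbb EW\le Ce^g$. When $U=V$, (7) gives $\mathbb P(W\le x)\le Cxe^{-g}$. Thus (F4) has probability at most $Ce^{-\vartheta g}\le Ce^{-c\kappa}$.

**Step 2: the rest of the phase.** After $T$ and before failure, the configuration is $\eta$ or $\eta^i$, and both satisfy (T1). Any $M$ consecutive rounds therefore end the phase with probability at least $p$. So (F2) has probability at most $Ce^{-c\kappa}$.

Since $A_i(\eta)$ and $A_i(\eta^i)$ are nonempty, the leader has neighbours of both opinions in $U$. After any change by $i$, the following sequence completes a switch: punish $i$ once if they currently hold $\eta(i)$, and then reward every agent. It has length at most $M+1$ and probability at least $p$. Hence the number of changes by $i$ from one setting of $\ell_i$ until the next, or until failure, has an exponential tail.

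By (D2), such an interval causes (F3) only if it contains at least $\vartheta\ell_i-1$ changes. This has probability at most $Ce^{-c\ell_i}$. Charge it to the phase with which the interval begins, for which $\ell_i\ge\kappa-1$. Each phase receives at most $M$ such charges. In total, the failure probability attributed to a phase is at most $Ce^{-c\kappa}$.

**Step 3: summation.** Let the *rank* of a phase be $s=\lfloor\sum_jk_j\rfloor$. Ranks never decrease, and $n\le s\le2\Lambda M\kappa$. If no failure has occurred by $T$, then with probability at least $p$ the next two rounds punish the leader, which raises the rank by (D3). So the expected number of phases of rank $s$ begun before failure is at most $1/p$. Therefore
$$\mathbb P(\text{failure})\le\sum_{s\ge n}Ce^{-cs}\le Ce^{-cn}.$$

**Step 4: time spent outside a deep trap.** Suppose there is no failure. By Step 3, Markov's inequality and the Borel–Cantelli lemma, almost surely there are at most $s^2$ phases of rank $s$ for all large $s$. A phase completed by time $t$ has $(1-\vartheta)g\le\log t$, since (F4) does not occur. By (5) its rank is $O(\log t)$. Levels at most double in a phase. Hence $O(\log^3t)$ phases begin by time $t$, and each has $\kappa=O(\log t)$.

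Consider one of these phases with $\eta\ne\sigma$. The last earlier phase that started in $\sigma$ was completed by time $t$, so its barrier $\tilde g$ is at most $(\log t)/(1-\vartheta)$. By (T4), $g\le(1+\vartheta)(1-\gamma)\tilde g$. The absence of (F4), together with (4), then gives $W\le t^{1-\gamma/2}$.

Every phase ends at most $\kappa$ rounds after $T$, and a phase that starts in $\sigma$ stays there until $T$. The time spent outside $\sigma$ is therefore $O(t^{1-\gamma/2}\log^3t)$. This proves (1) with $\beta=\gamma/3$. ∎

## Appendix C. Proof of Lemma 3

Treat the agents of $U$ in decreasing order of their distance, within $U$, from the opposite opinion in $\sigma$. For agent $i$, take a shortest path $w_0,\dots,w_r=i$ with $\sigma(w_0)\ne\sigma(i)$. The agents $w_1,\dots,w_{r-1}$ have not yet been treated. Let each in turn be punished by their predecessor until they change opinion.

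Agent $i$ has only one neighbour on the path, so now has neighbours of both opinions. Punish $i$ until they have changed twice. Then apply pairs of punishments until their level lies in $[n,n+1]$, which is possible by (D3). Finally, let $w_{r-1},\dots,w_1$ each be punished once by their successor. This restores $\sigma$.

Treating one agent raises the level of an untreated agent by at most two, and leaves treated agents unchanged. So no level overshoots if $n$ exceeds all initial levels by $2|U|$. When everyone has been treated, reward each agent once. The resulting state is $n$-prepared. Interactions within $U$ cannot undo unanimity, so it has not occurred. ∎

## Appendix D. Proof of Lemma 4

Both (a) and (b) imply $\delta\ge4$; in case (a), consider an agent with a disagreeing neighbour. Every finite positive cost has the form $\log(d/a)$ with integers $1\le a<d\le\Delta$. There are finitely many quotients of two products of at most $2N$ such numbers. Choose $\theta>0$ so that none of them lies in $(1,\Theta^{3N}]$, where $\Theta=1+\theta$. Any such quotient that is at most $\Theta^{3N}$ is then at most one. We call this *rounding*.

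**The stack.** We show by induction over $\theta$-moves that the agents who differ from $\sigma$ form a path $v_1,\dots,v_m$ within one camp, called the *stack*, and that each move appends an agent or removes the last one.

Let $\sigma_l$ be $\sigma$ with $v_1,\dots,v_l$ reversed. Let $d_{(l)}$ be the degree of $v_l$, and put
$$a_l=|D_{v_l}(\sigma_{l-1})|,\qquad q_l=\frac{a_l}{d_{(l)}},\qquad \rho_l=\frac{\log q_l}{\log(1-q_l)},\qquad g_l=\ell_{v_l}\log\frac1{q_l}.$$
By (T1) for $\sigma_{l-1}$ and the definition of a move, $1\le a_l<d_{(l)}$. Note that $\ell_{v_l}\phi_{v_l}(\sigma_l)=g_l/\rho_l$.

While $v_l$ is on the stack, $\ell_{v_l}$ is fixed and the other coordinates of $\ell$ do not decrease. The move that appended $v_l$ therefore gives, for the current $\ell$,
$$g_l\le\Theta\,\ell_j\phi_j(\sigma_{l-1})\ \ \text{for all }j,\qquad\text{and so}\qquad g_{l}\le\Theta g_{l-1}/\rho_{l-1}\ \ \text{for }l\ge2.\tag{9}$$

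The induction hypothesis includes three further statements.

* **(I1)** Every $q_l<\frac12$, so that $\rho_l>1$. In case (b), $d_{(l)}-2a_l\ge6$.
* **(I2)** Condition (T1) holds, and each agent of the stack's camp who is off the stack has at most $2L+4$ neighbours on it.
* **(I3)** If $j$ is off the stack and $v$ is a neighbour of $j$ in the same camp, then
$$\ell_j\log\frac{d_j}{d_j-1}\le\Theta^N\ell_v\log d_v.$$

All three hold initially.

**Step 1: possible moves.** Suppose that $m\ge1$ and $i\ne v_m$ moves. By the definition of a move and (9),
$$\ell_i\phi_i(\sigma_m)\le\Theta g_m/\rho_m\le\Theta^2\ell_i\phi_i(\sigma_{m-1})/\rho_m.$$
The factor $\ell_i$ cancels, and rounding gives $\rho_m\phi_i(\sigma_m)\le\phi_i(\sigma_{m-1})$. Since $\rho_m>1$ and $0<\phi_i(\sigma_m)<\infty$, agent $i$ gained a disagreeing neighbour when $v_m$ moved. Thus $i$ is adjacent to $v_m$ and holds opinion $\sigma(v_m)$. So $i$ is in the stack's camp and off the stack, and the move appends $i$.

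We have also shown that, for $l\ge2$,
$$\rho_{l-1}\le\psi_l:=\frac{\log(d_{(l)}/(a_l-1))}{\log(d_{(l)}/a_l)},\tag{10}$$
where $\psi_l=\infty$ if $a_l=1$. We record two consequences.

First, if $2\le a\le d-2$ then $a^2\le d(a-1)$, which corresponds to $\psi_l\le2$. Also $\rho_{l-1}\le2$ is equivalent to $(1-q_{l-1})^2\le q_{l-1}$, that is, to $q_{l-1}\ge(3-\sqrt5)/2$. Hence
$$2\le a_l\le d_{(l)}-2\quad\Longrightarrow\quad q_{l-1}>3/8.\tag{11}$$

Second, $q_{l-1}<\frac12$ gives
$$(\rho_{l-1}-1)\log2\ge\log\frac{1-q_{l-1}}{q_{l-1}}\ge2(1-2q_{l-1}).$$
If $2\le a_l\le d_{(l)}/2$, then $(\psi_l-1)\log2\le1/(a_l-1)$. Hence
$$2\le a_l\le d_{(l)}/2\quad\Longrightarrow\quad a_l-1\le\frac{d_{(l-1)}}{2(d_{(l-1)}-2a_{l-1})}.\tag{12}$$

**Step 2: only the first few $a_l$ exceed one.** In Steps 2 and 3 an agent has just been appended. This preserves (I3). Let $p$ be the last index with $a_p\ge2$, or $p=1$ if there is none. We prove (I1) and the bound $p\le L+2$.

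*Case (a).* Write $d$ for the degree. The margin gives $a_l\le d/2+l-2$.

If $a_{l-1}=1$, then $a_l=1$. Indeed, for $2\le a_l\le d-1$, the numerator of $\psi_l$ is at most $\log d$ and its denominator is at least $\log\frac d{d-1}$. One of these inequalities is strict because $d\ge4$. This gives $\psi_l<\rho_{l-1}$, contrary to (10).

Now suppose $a_2\ge2$. Since $a_2\le d/2\le d-2$, (11) gives $\frac38<q_1\le\frac12-\frac1d$, so $d\ge9$. By (12), $a_2\le d/4+1<3d/8$. If $v_3$ exists, then $a_3\le d/2+1\le d-2$, and (11) forces $a_3=1$. Thus (I1) holds and $p\le2$, with $p=2$ only if $d\ge9$.

*Case (b).* By (I2) for the previous stack, the new agent has $d_{(l)}-2a_l\ge h(\sigma)-2(2L+4)\ge6$. This is (I1).

Applying (11) downwards from $p$ shows that $q_l>3/8$, and hence $a_l\ge2$, for all $l<p$. For $2\le l<p$, (12) then gives
$$d_{(l)}<\tfrac83a_l\le\tfrac{16}3(a_l-1)\le\tfrac49d_{(l-1)}<\tfrac12d_{(l-1)}.$$
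Therefore $2^{p-2}\le\Delta/\delta$, and $p\le L+2$.

**Step 3: no agent is surrounded.** Define the increasing function $H(d)=\log d\big/\log\frac d{d-1}$. Then $\rho_l=H(d_{(l)})$ for $l>p$. From $(d-1)\log d\le H(d)\le d\log d$ we obtain $H(d)>4$ and $H(2d)\le4H(d)$ for $d\ge4$. Hence
$$H(\Delta)\le4^{L+1}H(\delta)<H(\delta)^{L+2}.\tag{13}$$

Let $j$ be in the stack's camp and off the stack. Suppose that $j$ has a disagreeing neighbour in $\sigma_s$, and is adjacent to $v_t$ with $t>\max(s,p)$. Since $a_t=1$, we have $g_t=\ell_{v_t}\log d_{(t)}$. Using (9), then (I3), then (9) again,
$$g_{s+1}\le\Theta\ell_j\log d_j\le\Theta^{N+1}H(d_j)\,g_t\le\frac{\Theta^{2N+1}H(d_j)\,g_{s+1}}{\rho_{s+1}\cdots\rho_{t-1}}.$$
Cancelling $g_{s+1}$ and rounding yields
$$\rho_{s+1}\cdots\rho_{t-1}\le H(d_j).\tag{14}$$

If $j$ is adjacent to $v_s$ and $v_t$ with $p\le s<t$, then (13) and (14) give $t-s\le L+2$. So $j$ has at most $L+3$ neighbours on the stack with index at least $p$. In total it has at most $L+p+2\le2L+4$ neighbours on the stack.

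It remains to check (T1). In case (b), the margin leaves $j$ an agreeing neighbour. In case (a), at most $d/2+p+1$ neighbours disagree with $j$, which is less than $d$ unless $d=4$. If $d=4$, then $p=1$, and all neighbours can disagree only if $j$ has one neighbour in the other camp and three on the stack. Then (14) applies with $s=0$ and some $t\ge3$. This is impossible, since $\rho_2=H(4)$ and every $\rho_l>1$.

Agents of the other camp keep their agreeing neighbours. Each $v_l$ agrees with the $a_l\ge1$ neighbours who opposed them in $\sigma_{l-1}$. The last agent on the stack has a disagreeing neighbour. This proves (I2).

**Step 4: removal.** Removing $j=v_m$ restores an earlier stack, so (I1) and (I2) persist. We need (I3) for $j$. The move gives
$$\ell_j'\log\frac{d_j}{d_j-1}\le\ell_j'\phi_j(\sigma_m)\le\Theta\,g(\sigma_m,\ell).$$
Let $v$ be a neighbour of $j$ in the same camp. If $v$ is off the stack, then $v$ disagrees with $j$ in $\sigma_m$, so $g(\sigma_m,\ell)\le\ell_v\log d_v$. If $v=v_l$, then by (9),
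$$g(\sigma_m,\ell)\le g_m/\rho_m\le\Theta^{N-1}g_l\le\Theta^{N-1}\ell_v\log d_v.$$
Either way (I3) holds, and the induction is complete.

**Step 5: the remaining conditions.** We have (T1), and (T3) is automatic.

For (T2), note that a move multiplies the mover's coordinate by at most $\Theta$. Together with (I3), this gives $\ell_j\le C\ell_v$ for all neighbours $j,v$ in the same camp, where $C$ depends only on $G$. If instead $v$ has a neighbour in the other camp, then (9) gives
$$\ell_{v_l}\log2\le g_l\le\Theta^{N-1}g_1\le\Theta^N\ell_v\log\Delta$$
for every agent on any stack. So $\ell_j\le C\ell_v$ for every $j$ who has ever moved, and also for the others, who have $\ell_j=1$. The ratio is thus bounded across every edge, and connectivity gives (T2).

Finally, for a nonempty stack, (9) and the move that appended $v_1$ give
$$g(\sigma_m,\ell)\le g_m/\rho_m\le\Theta^{N-1}g_1/\rho_1\le\Theta^Ng(\sigma,\tilde\ell)/\rho_1.$$
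Our choice of $\theta$ ensures $\rho_1>\Theta^{3N}$. So (T4) holds with $\gamma=1-1/\Theta$. ∎

## Appendix E. Proof of Proposition 1

All levels start at $n=\log(\zeta/2)/\log(1-\alpha)$, which tends to infinity. Almost surely some agent $i$ is the first to change opinion. With probability bounded below, the next six rounds reward all six agents. The time is then calm, the configuration is $\sigma^i$, and all levels lie in $[n,n+1]$.

Let $j$ and $w$ be the other agents in the triangle of $i$. Each of $i,j,w$ now has two disagreeing neighbours, and everyone else has at most one. The estimates in Step 1 of Appendix B apply, because $\sigma^i$ satisfies (T1) and the levels are comparable.

By (7), a cycle contains the next change with probability $O((2/3)^n)$. The event used for (6), applied to $j$, has probability at least $c(2/3)^n$. If this event occurs and someone other than $j$ leads, a second run of length at least $n-u^*$ starts before the run of $j$ ends. As in (8), this has probability $O(n(2/3)^{2n})$. So $j$ makes the next change with probability bounded below.

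All agents but $w$ now agree. With probability bounded below, the next five rounds reward these five agents. Agent $w$ is punished whenever selected, and so changes within $n+2$ selections unless someone else changes first. Every other agent has at most one disagreeing neighbour, so the latter event has probability $O(n3^{-n})$. Hence consensus has probability bounded below as $n\to\infty$. ∎

## Appendix F. Proof of Proposition 2

Penrose [13] proved that the random geometric graph on the unit square is connected with probability tending to one if $\pi Nr_g^2-\log N\to\infty$. This applies here.

Fix $\lambda'\in(1,\lambda)$. Suppose at least a fraction $b\ge\frac14$ of the disc of radius $r_g$ around a point lies in the square. For small enough $c>0$, the Chernoff bound shows that the point has degree below $c\log N$ with probability at most $N^{-b\lambda'}$. We may take $b=1$ away from the sides. We take $b=\frac12$ near one side, where $O(\sqrt{N\log N})$ points are expected, and $b=\frac14$ near a corner, where $O(\log N)$ are expected. A union bound gives $\delta\ge c\log N$ with high probability. The upper tail similarly gives $\Delta=O(\log N)$. So $L=O(1)$, and it suffices to find a margin of order $\log N$.

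Scale as in §4.2, and first replace the points by a Poisson process of intensity $\mu=Nr_g^2=(\lambda/\pi)\log N$. Let $2c'$ be the smaller of the two bounds in (2). Let $\mathcal E$ be the event that:

* the disc $|x|\le R+2$ contains points on both sides of the circle $|x|=R$; and
* every point within distance one of that circle has at least $c'\mu$ more neighbours on its own side than on the other.

This event depends only on the points in $|x|\le R+2$.

Let $\tilde{\mathbb P}$ be the law of the Poisson process of intensity $\mu\nu$ on this disc. For fixed $R$, (2), the Chernoff bound and the Mecke formula give $\tilde{\mathbb P}(\mathcal E^c)=O(\mu e^{-c\mu})$. By (3), the relative entropy $\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)$ is $O(\mu/R)$. The standard inequality
$$\tilde{\mathbb P}(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)+\log2$$
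therefore gives $\mathbb P(\mathcal E)\ge N^{-1/2}$ for large $N$, once $R$ is a sufficiently large constant.

The square contains $\Omega(N/\log N)$ disjoint translates of the disc, and the corresponding events are independent. They all fail with probability $\exp(-\Omega(\sqrt N/\log N))$. Conditioning on exactly $N$ points multiplies this by $O(\sqrt N)$. So, with high probability, some translate of $\mathcal E$ occurs in the original graph.

Take the points inside its circle as one camp. Agents within distance one of the circle have margin at least $c'\mu$. All other agents have no neighbour across the circle, and so have margin at least $\delta$. Condition (b) follows for large $N$. ∎
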